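\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks
\newcommand{\ut}{\mathcal{T}}
\newcommand{\fcns}{\operatorname{fcns}}
\newcommand{\Hd}{H^{\deg}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\pos}[2]{\langle #1,#2\rangle}

\title{Sharp Comparisons of Empirical Tree Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hucke, Lohrey and Seelbach Benkner proved that the $k^{th}$-order label-shape entropy $H_k$ of an unlabeled unranked tree of size $n$ is at most $2\Hd+\Oh(\log n)$, where $\Hd$ is the degree entropy and $k\ge1$. We show that for fixed $k$ the maximum of $H_k-\Hd$ is $n\log\rho_k\pm\Oh(\log n)$, where $\rho_k>1$ solves $\rho^k=\rho^{k-1}+1$. Thus the factor $2$ drops to $1$ at an additive cost of $o(n)$ when $k\to\infty$. We extend the upper bound to trees with $\sigma$ labels, adding the first-order label entropy $H_1^\ell$ to $\Hd$, with an error term that is asymptotically optimal as $\sigma k\to\infty$. Finally, for fixed $k$ and at least three labels, we determine the largest ratio $H_k/(\Hd+H_1^\ell)$ up to a factor $1+o(1)$. It is logarithmic in $n$, which answers their question about an exponential separation in the negative.
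\end{abstract}

\section{Introduction}

The higher-order empirical entropy of a string has several counterparts for ordered node-labeled trees. Each serves as a benchmark for some compressed tree representation, so inequalities between them tell us which space guarantees imply which others. We first recall the measures. All of them are unnormalized, $n$ is the size of the tree, $\sigma$ is the size of the alphabet, and logarithms are binary.

The \emph{label entropy} $H_j^\ell$ of Ferragina et al.~\cite{FLMM} is the cost of predicting the label of each node from the labels of its $j$ nearest ancestors. The \emph{degree entropy} $\Hd$ of Jansson et al.~\cite{JSS} is the zeroth-order entropy of the node degrees. Ga\'nczorz~\cite{Gan} introduced two conditional versions $H_j^{\ell,\deg}$ and $H_j^{\deg,\ell}$. He gave representations whose sizes are, up to lower-order terms and for suitably bounded $j$ and $\sigma$,
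\begin{equation}\label{sums}
\Hd+H_j^\ell,\qquad H_j^\ell+H_j^{\ell,\deg},\qquad \Hd+H_j^{\deg,\ell}.
\end{equation}
The \emph{label-shape entropy} $H_k$ was introduced in~\cite{HLS19} for the analysis of grammar-based compression. It predicts each node of the first-child next-sibling encoding from the last $k$ edges above it.

The closest earlier work is the comparison of these measures by Hucke, Lohrey and Seelbach Benkner~\cite{HLS20}; see also the thesis~\cite{SB}. They proved that every unlabeled tree with $n\geq2$ satisfies
\begin{equation}\label{old}
H_k(t)\le 2\Hd(t)+2\log n+4\qquad(k\ge1)
\end{equation}
\cite[Theorem~4]{HLS20}. For labeled trees they showed that $H_k$ can be exponentially smaller than the sums in~\eqref{sums}, and that over a growing alphabet it can exceed $\Hd+H_1^\ell$ by a logarithmic factor. They asked whether the latter gap can be exponential too. Later, Munro et al.~\cite{MNSW} analyzed one code against both degree entropy and label-shape entropy, by separate arguments, and Carfagna and Tosoni~\cite{CT} compared label entropy with a new entropy for tries. We know of no earlier improvement of~\eqref{old} and of no answer to the question.

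Our first result concerns unlabeled trees. For $k\geq1$ let $\rho_k>1$ be the solution of $\rho^{-k}+\rho^{-1}=1$. We prove
\begin{equation}\label{new}
H_k(t)\le \Hd(t)+\min\{\Hd(t),\,n\log\rho_k\}+2\log n+4 .
\end{equation}
Here $\log\rho_1=1$, $\log\rho_2\approx0.694$, $\log\rho_4\approx0.465$, and in general $\log\rho_k\le(\log k+2)/(k+1)$. So~\eqref{new} contains~\eqref{old}, and it gives $H_k\le\Hd+o(n)$ whenever $k\to\infty$. The constant $\log\rho_k$ is optimal for every $k$. More generally, for each $\alpha\in[1,2]$ we find the least $\beta$ such that $H_k\le\alpha\Hd+\beta n+\Oh(\log n)$ (Theorem~\ref{thm-unlabeled}).

For labeled trees and $k\ge1$ we prove (Theorem~\ref{thm-labeled})
$$
H_k(t)\le H_1^\ell(t)+H_0^{\ell,\deg}(t)+\frac{\log(\sigma k)+2}{k+1}\,n+2\log n+4,
$$
where $H_0^{\ell,\deg}\le\Hd$. For $\sigma\geq2$ the numerator is optimal up to an additive $\Oh(\log\log(2\sigma k))$ (Theorem~\ref{thm-lower}), and neither of the orders $1$ and $0$ can be raised (Lemma~\ref{lem-orders}). It follows that, for $\sigma=n^{o(1)}$, the grammar-based code of~\cite{HLS19} also attains $H_1^\ell+H_0^{\ell,\deg}$ up to lower-order terms.

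Finally we settle the question from~\cite{HLS20}. For fixed $k\ge1$ and $\sigma\ge3$, the maximum of $H_k/(\Hd+H_1^\ell)$ over trees of size $n$ is
$$
(1+o(1))\,\frac{\log n}{\gamma_k},\qquad\text{where }\gamma_k=\min\{k,\ (k+1)\log(k+1)-k\log k\}.
$$
The upper bound holds for all alphabets (Theorem~\ref{thm-ratio}), so there is no exponential separation. The ratio stays $\Oh(\log n)$ if $H_1^\ell$ is replaced by $H_k^\ell$ (Theorem~\ref{thm-ratio2}).

Lemma~\ref{lem-shape} refines the count of left and right children that underlies~\eqref{old}. Lemma~\ref{lem-labels} adapts to individual trees a known device from sequence prediction, namely averaging over the lengths of the context; see Sharan et al.~\cite[Proposition~1]{SKLV} and Han et al.~\cite{HJW}.

\section{Preliminaries}

\subsection{Conditional entropy}

We use the convention $0\log(x/0)=0\log 0=0$. For $x,y\ge0$ and $0\le\delta\le1$ let
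$$
\Phi(x,y)=(x+y)\log(x+y)-x\log x-y\log y,\qquad \varphi(\delta)=\Phi(\delta,1-\delta).
$$
Thus $\varphi$ is the binary entropy function. It is concave, and it increases on $[0,1/2]$. The function $\Phi$ is homogeneous of degree one, symmetric, and nondecreasing in each argument. It satisfies
\begin{equation}\label{phi}
x\log\frac{x+y}{x}\le\Phi(x,y)\le x\log\frac{e(x+y)}{x},\qquad \Phi(x,y)\ge2\min\{x,y\}.
\end{equation}

Let $X$ and $Z$ be maps defined on a finite set $U$. We write $H_U(X\mid Z)$ for $|U|$ times the conditional Shannon entropy of $X(u)$ given $Z(u)$, where $u\in U$ is uniformly random. We put $H_\emptyset=0$ and omit $Z$ if it is constant. Besides the chain rule we need the following standard facts~\cite{CoTh}.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[(i)]
\item $H_U(X\mid Z)\le|U|\log|U|$. If $Z$ determines $Z'$ on $U$, then $H_U(X\mid Z)\le H_U(X\mid Z')$.
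\item If $U$ and $W$ are disjoint, then
$$0\le H_{U\cup W}(X\mid Z)-H_U(X\mid Z)-H_W(X\mid Z)\le\Phi(|U|,|W|).$$
The difference is $0$ if $Z(U)\cap Z(W)=\emptyset$.
\item If $q(\cdot\mid z)\geq0$ has total mass at most $1$ for each $z\in Z(U)$, then $H_U(X\mid Z)\le-\sum_{u\in U}\log q(X(u)\mid Z(u))$.
\end{enumerate}
\end{lemma}

The difference in (ii) is $|U\cup W|$ times the mutual information between $X$ and the indicator of $U$, given $Z$. Statement (iii) is Gibbs' inequality. By (ii), $H_U$ is monotone in $U$, and lower bounds for disjoint subsets may be added. We use this without further comment.

\subsection{Unranked trees and their binary encodings}

Fix an alphabet $\Sigma$ of size $\sigma$ and a symbol $\Box\in\Sigma$. The set of finite rooted ordered trees with node labels from $\Sigma$ is $\ut(\Sigma)$; the case $\sigma=1$ gives the unlabeled trees. We write trees as terms $a(t_1\cdots t_d)$, and an exponent denotes repetition. A tree $t$ has node set $V(t)$ and size $|t|=|V(t)|$. A node $v$ has label $\ell(v)$ and $\deg(v)$ children. Its \emph{$j$-label-history} $h_j^\ell(v)$ lists, from top to bottom, the labels of its $j$ nearest proper ancestors, padded on the left with $\Box$.

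The inner nodes of the binary tree $\fcns(t)$ are the nodes of $t$. The left child of $v$ is its first child in $t$, and the right child is its next sibling in $t$. Each missing child is replaced by a new leaf labeled $\Box$. Put $\iota(u)=1$ for inner nodes $u$ of $\fcns(t)$ and $\iota(u)=0$ for leaves.

For every edge on the path from the root of $\fcns(t)$ to a node $u$, write down the label of its upper end, followed by its direction ($0$ for left, $1$ for right). Pad this word on the left with pairs $\Box0$. Its last $k$ pairs form the \emph{$k$-history} $h_k(u)$. Histories $h_k$ always refer to $\fcns(t)$, also for nodes of $t$.

Let $p\in V(t)$ have children labeled $x_1,\dots,x_d$. For $0\le i\le d$, let $\pos{p}{i}$ be the node of $\fcns(t)$ reached from $p$ by one left edge and then $i$ right edges. It is the $(i+1)$-st child of $p$ if $i<d$, and a leaf of $\fcns(t)$ if $i=d$. Every node of $\fcns(t)$ other than the root and its right child has exactly one such name. The path to $\pos{p}{i}$ ends with
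\begin{equation}\label{hist}
\ell(p)\,0\;x_1\,1\cdots x_i\,1 .
\end{equation}
Hence for $i<k$ the $k$-history of $\pos pi$ contains a $0$ and determines $i$ and $\ell(p)$. For $i\ge k$ it is $x_{i-k+1}1\cdots x_i1$.

\section{Empirical entropy for trees}

With $V=V(t)$, the measures of~\cite{FLMM,JSS,Gan} are, under the padding convention of~\cite{HLS20},
\begin{align*}
\Hd(t)&=H_V(\deg), & H_j^{\ell,\deg}(t)&=H_V(\deg\mid h_j^\ell,\ell),\\
H_j^\ell(t)&=H_V(\ell\mid h_j^\ell), & H_j^{\deg,\ell}(t)&=H_V(\ell\mid h_j^\ell,\deg).
\end{align*}
They are nonincreasing in $j$, and $H_j^{\ell,\deg}\le\Hd$. The label-shape entropy~\cite{HLS19} is
$$H_k(t)=H_{V(\fcns(t))}\big((\ell,\iota)\mid h_k\big).$$
All leaves of $\fcns(t)$ have the same label. The chain rule therefore splits $H_k$ into a shape part and a label part:
$$
H_k(t)=S_k(t)+L_k(t),\qquad S_k(t)=H_{V(\fcns(t))}(\iota\mid h_k),\qquad L_k(t)=H_{V(t)}(\ell\mid h_k).
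$$
For unlabeled trees $L_k=0$.

\section{Comparison of the empirical entropy notions}

Throughout this section $k\ge1$ and $n=|t|$.

\subsection{Unlabeled unranked trees}

We begin with a bound on the shape part. It is stated for arbitrary alphabets, since we reuse it for labeled trees.

\begin{lemma}\label{lem-shape}
Let $t\in\ut(\Sigma)$ have exactly $N$ nodes of degree at least $k$. Then
$$S_k(t)\le H_0^{\ell,\deg}(t)+\Phi(N,n-kN)+2\log n+4 .$$
\end{lemma}

\begin{proof}
Let $U$ be the set of all nodes $\pos pi$. In $\fcns(t)$ there are $n+1$ nodes whose $k$-history ends in $0$, among them the root. There are $n$ nodes whose $k$-history ends in $1$, among them the right child of the root. Applying Lemma~\ref{lem-basic}(ii) inside each of these two classes gives
$$S_k(t)\le H_U(\iota\mid h_k)+\Phi(1,n)+\Phi(1,n-1)\le H_U(\iota\mid h_k)+2\log n+4 .$$
Split $U$ into the set $U_<$ of nodes with $i<k$ and the set $U_\ge$ of nodes with $i\ge k$. The two sets share no $k$-history, so their contributions add up.

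Let $n_{a,i}$ and $n_{a,\ge i}$ count the $a$-labeled nodes of degree $i$ and of degree at least $i$, respectively. On $U_<$ the $k$-history determines $(\ell(p),i)$. Hence
\begin{align*}
H_{U_<}(\iota\mid h_k)\le H_U(\iota\mid \ell(p),i)&=\sum_{a\in\Sigma}\sum_{i\ge0}\Phi(n_{a,i},n_{a,\ge i+1})\\
&=\sum_{a\in\Sigma}\Big(n_{a,\ge0}\log n_{a,\ge0}-\sum_{i\ge0}n_{a,i}\log n_{a,i}\Big),
\end{align*}
because the sum over $i$ telescopes. The last expression is $H_0^{\ell,\deg}(t)$.

The set $U_\ge$ contains $N$ leaves and $\sum_p\max\{\deg(p)-k,0\}\le n-kN$ inner nodes. So $H_{U_\ge}(\iota\mid h_k)\le\Phi(N,n-kN)$.
\qed
\end{proof}

For $1\le\alpha\le2$ define
\begin{equation}\label{beta}
\beta_k(\alpha)=\max_{0\le q\le1/k}\big(\Phi(q,1-kq)-(\alpha-1)\varphi(q)\big).
\end{equation}

\begin{lemma}\label{lem-beta}
We have $\beta_k(1)=\log\rho_k\le(\log k+2)/(k+1)$ and $\beta_k(2)=0$. Moreover, $\beta_k(\alpha)>0$ for $1\le\alpha<2$.
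\end{lemma}

\begin{proof}
Write $\rho=\rho_k$. Gibbs' inequality for the distribution $(\rho^{-k},\rho^{-1})$ gives $\Phi(x,y)\le(kx+y)\log\rho$, with equality if $x/(x+y)=\rho^{-k}$. For $(x,y)=(q,1-kq)$ we have $kx+y=1$, and $x/(x+y)$ takes every value in $[0,1]$. Hence $\beta_k(1)=\log\rho$.

We have $\rho\le2$ and $\rho^{k+1}=\rho^2/(\rho-1)$. If $\rho\ge1+1/k$, then $\rho^{k+1}\le4k$. Otherwise $\rho^{k+1}\le(1+1/k)^{k+1}\le4$. This proves the bound on $\log\rho$.

The choice $q=0$ and the inequality $\Phi(q,1-kq)\le\varphi(q)$ give $\beta_k(2)=0$. As $q\to0$, both $\Phi(q,1-kq)$ and $\varphi(q)$ are asymptotic to $q\log(1/q)$, which gives the last claim.
\qed
\end{proof}

\begin{theorem}\label{thm-unlabeled}
Let $k\ge1$ and $1\le\alpha\le2$. Every unlabeled tree $t$ of size $n$ satisfies~\eqref{new} and
$$H_k(t)\le\alpha\Hd(t)+\beta_k(\alpha)\,n+2\log n+4 .$$
Conversely, for every sufficiently large $n$ some unlabeled tree $t$ of size $n$ satisfies
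$$H_k(t)\ge\alpha\Hd(t)+\beta_k(\alpha)\,n-\Oh(\log n),$$
where the implied constant depends only on $k$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $N$ be as in Lemma~\ref{lem-shape}. Merging degree classes shows $\Hd(t)\ge\Phi(N,n-N)=n\varphi(N/n)$. Together with Lemma~\ref{lem-beta}, this yields
\begin{equation}\label{tail}
\Phi(N,n-kN)\le\min\{\Hd(t),\,n\log\rho_k\},
\end{equation}
also for labeled trees. Both upper bounds now follow from Lemma~\ref{lem-shape}; for the second one use $q=N/n$ in~\eqref{beta}.

We turn to the lower bound. If $\beta_k(\alpha)=0$, take a path, for which $\Hd=\Oh(\log n)$. Otherwise the maximum in~\eqref{beta} is attained at some $q$ with $0<q<1/k$. Put $N=\lfloor qn\rfloor$ and $D=n-1-kN$, so that $D>k$ for large $n$. Let $\mathcal F$ be the set of trees with a root of degree $D$, with $N$ nodes of degree $k$, and with no other inner nodes. They have size $n$ and satisfy $\Hd=n\varphi(q)+\Oh(\log n)$. By the cycle lemma (see~\cite[Theorem~5.3.10]{Sta}),
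$$|\mathcal F|=\frac{D}{n-1}\binom{n-1}{N},\qquad\text{so}\qquad\log|\mathcal F|\geq n\varphi(q)-\Oh(\log n).$$

For $t\in\mathcal F$ let $U=\{\pos v0\mid v\text{ is not the root}\}$. For each of the $2^{k-1}$ histories $z$ ending in $0$, let $w_z$ be the string of the bits $\iota(u)$ for $u\in U$ with $h_k(u)=z$, listed in preorder. These strings determine $t$. Indeed, when we reach $v$ while building $t$ in preorder, we know $z=h_k(\pos v0)$, and the next unread bit of $w_z$ says whether $v$ has degree $0$ or $k$.

There are at most $n^{2^k}$ possibilities for the numbers of zeros and ones in all the $w_z$. So at least $|\mathcal F|/n^{2^k}$ trees agree in these numbers; let $t$ be one of them. Since $\binom{x+y}{x}\le2^{\Phi(x,y)}$, at most $2^{H_U(\iota\mid h_k)}$ trees have the same numbers as $t$. Therefore
$$H_U(\iota\mid h_k)\ge n\varphi(q)-\Oh(\log n).$$
The nodes $\pos pi$ with $i\ge k$ lie outside $U$ and all have the same $k$-history. They comprise $N+1$ leaves and $D-k$ inner nodes, so they contribute a further $\Phi(N+1,D-k)\geq n\Phi(q,1-kq)-\Oh(1)$. Adding the two contributions and subtracting $\alpha\Hd(t)$ proves the claim.
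\qed
\end{proof}

Inequality~\eqref{old} is the case $\alpha=2$. By Lemma~\ref{lem-beta}, no factor below $2$ is possible for a fixed $k$ without an additive term linear in $n$.

\subsection{Labeled unranked trees: additive bounds}

From the $(k+1)$-st child on, the $k$-history no longer shows the label of the parent. The next lemma says that the preceding siblings make up for most of this loss.

\begin{lemma}\label{lem-labels}
Every $t\in\ut(\Sigma)$ satisfies $L_k(t)\le H_1^\ell(t)+\dfrac{n\log\sigma}{k+1}$.
\end{lemma}

\begin{proof}
Regard the root as the only child of an auxiliary node labeled $\Box$. This agrees with the padding of both kinds of histories. Let $P_a$ be the empirical distribution of the labels of the nodes whose parent is labeled $a$ (any distribution if there are none). Extend $P_a$ multiplicatively to words, and put
$$Q(w)=\frac1\sigma\sum_{a\in\Sigma}P_a(w),\qquad Q(b\mid w)=\frac{Q(wb)}{Q(w)}\quad\text{if }Q(w)>0 .$$
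Consider a parent labeled $a$ with children labeled $x_1,\dots,x_d$. For $0\le j\le k$, predict the label of the $i$-th child with the distribution
$$
q_{i,j}=\begin{cases}P_a&\text{if }i\le j,\\ Q(\cdot\mid x_{i-j}\cdots x_{i-1})&\text{if }i>j.\end{cases}
$$
By~\eqref{hist}, the first case occurs exactly if one of the last $j$ directions above the child is $0$, and then $a$ precedes the last $0$. So for each fixed $j$ the prediction depends only on the $k$-history of the child.

Group the pairs $(i,j)$ with $i>j$ by the value $s=i-j\in\{1,\dots,d\}$. Within a group the product of the $q_{i,j}(x_i)$ telescopes to
$$Q(x_s\cdots x_{\min\{s+k,d\}})\ge\frac1\sigma P_a(x_s\cdots x_{\min\{s+k,d\}}).$$
Consequently,
$$\prod_{j=0}^k\prod_{i=1}^dq_{i,j}(x_i)\ge\sigma^{-d}P_a(x_1\cdots x_d)^{k+1}.$$
Take negative logarithms and sum over all parents, including the auxiliary one. The right-hand side gives $n\log\sigma+(k+1)H_1^\ell(t)$. By Lemma~\ref{lem-basic}(iii), applied once for each $j$, the left-hand side gives at least $(k+1)L_k(t)$.
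\qed
\end{proof}

Lemmas~\ref{lem-shape}, \ref{lem-beta} and~\ref{lem-labels} together with~\eqref{tail} yield:

\begin{theorem}\label{thm-labeled}
For all $k\ge1$ and all $t\in\ut(\Sigma)$ of size $n$,
$$H_k(t)\le H_1^\ell(t)+H_0^{\ell,\deg}(t)+\Big(\log\rho_k+\frac{\log\sigma}{k+1}\Big)n+2\log n+4 .$$
The coefficient of $n$ is at most $(\log(\sigma k)+2)/(k+1)$.
\end{theorem}

Let $\hat\sigma=\max\{2,\sigma\}$ and $\tau=\log_{\hat\sigma}n$. The grammar-based code of~\cite{HLS19} does not depend on $k$, and for every $k$ its length is at most
$$H_k(t)+\Oh\big((k\log\hat\sigma+\log\tau)\,n/\tau\big)+\sigma;$$
see also~\cite[Theorem~3]{HLS20}. Choosing $k=\lceil\sqrt\tau\rceil$ gives the following corollary. The point is that this particular code meets the bound; for other encodings compare~\cite{JSS,Gan}.

\begin{corollary}
If $\sigma=n^{o(1)}$, the code of~\cite{HLS19} uses at most $H_1^\ell(t)+H_0^{\ell,\deg}(t)+o(n\log\hat\sigma)$ bits. For unlabeled trees this is $\Hd(t)+o(n)$.
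\end{corollary}

Next we show that the losses $\log k$ from the shape and $\log\sigma$ from the labels can occur in the same tree. This holds even if $H_0^{\ell,\deg}$ is replaced by the larger quantity $\Hd$.

\begin{theorem}\label{thm-lower}
Let $k\ge1$, $\sigma\ge2$ and $\Lambda=\log(\sigma k)$. There are trees $t_r\in\ut(\Sigma)$ with $|t_r|\to\infty$ and
$$\liminf_{r\to\infty}\frac{H_k(t_r)-\Hd(t_r)-H_1^\ell(t_r)}{|t_r|}\ge\frac{\Lambda-2\log(\Lambda+1)-7}{k+1}.$$
\end{theorem}

\begin{proof}
If the right-hand side is not positive, take paths with a single label. Otherwise choose disjoint sets $A,A'\subseteq\Sigma$ of size $s=\lfloor\sigma/2\rfloor$ and a bijection $a\mapsto a'$ between them. Put $m=\lceil k/\Lambda\rceil\le k$ and $d=k+m$.

We construct $t_r$ at random. It has $r$ inner nodes $p_1,\dots,p_r$, each of degree $d$, so $|t_r|=rd+1$. The root is $p_1$. Choose $I_i\in\{1,\dots,k\}$ and $J_i\in\{1,\dots,m\}$ uniformly. For $i<r$, the $I_i$-th child of $p_i$ is $p_{i+1}$. The $(k+J_i)$-th child of $p_i$ is called \emph{marked} and gets the label $\ell(p_i)'$. Every unmarked node gets a uniform label from $A$. All choices are independent.

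Call the choices for the children of $p_i$ the $i$-th block. Each count entering the entropies below is a sum of bounded contributions, one per block. With boundedly many exceptions, the $i$-th contribution is a fixed function of the blocks $i-k-1,\dots,i$. By the strong law of large numbers for finitely dependent sequences, the counts divided by $r$ converge almost surely to their expectations per block. Entropies are continuous and homogeneous in the counts, so we may calculate with these expectations. All values below are such limits, divided by $r$.

For $S_k$ we use two disjoint sets of nodes.
\begin{itemize}
\item Take the nodes $\pos v0$, where $v$ is one of the first $k$ children of some $p_i$. Each is an inner node with probability $1/k$, independently of its history. They contribute $\Phi(1,k-1)\ge\log k$.
\item Take the nodes $\pos{p_i}{k+J_i+u}$ with $0\le u\le m-J_i$. Since $u<k$, the history contains the marked letter and determines $u$. Given $u$, it is independent of $J_i\in\{1,\dots,m-u\}$, and the node is a leaf exactly if $J_i=m-u$. These nodes contribute $\frac1m\sum_{u=0}^{m-1}\Phi(1,m-u-1)=\log m$.
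\end{itemize}
By the chain rule, $L_k$ is the sum of the following three conditional entropies.
\begin{itemize}
\item The first is that of being marked. Restrict it to the children $k+1,\dots,k+J_i$ of $p_i$. Their histories are uniform in $(A1)^k$, independently of $J_i$. One of these children is marked, and on average $(m-1)/2$ are not. This gives at least $\Phi(1,(m-1)/2)\ge\log m-1$.
\item The second is that of the labels of unmarked nodes. These are independent of their histories, which gives $(d-1)\log s$.
\item The third is that of the labels of marked nodes. The history of a marked node shows only $k$ unmarked siblings and is independent of the label of the parent. This gives $\log s$.
\end{itemize}
So $H_k$ amounts to at least $d\log s+\log k+2\log m-1$. On the other hand, $\Hd$ amounts to $\Phi(1,d-1)\le\log(ed)$, and $H_1^\ell$ to $(d-1)\log s+\Phi(1,d-1)$. Since $s\ge\sigma/3$ and $d/m\le\Lambda+1$, the difference is at least
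$$\log(sk)-2\log(d/m)-1-2\log e\ \ge\ G:=\Lambda-2\log(\Lambda+1)-6 .$$
Finally, $d\le(k+1)(1+1/\Lambda)$ and $0<G\le\Lambda$, so $G/d\ge(G-1)/(k+1)$. Almost every outcome therefore has the claimed property.
\qed
\end{proof}

The orders in Theorem~\ref{thm-labeled} cannot be raised. Case (ii) of the next lemma is known; its tree is that of~\cite[Lemma~8]{HLS20}, up to renaming and reordering.

\begin{lemma}\label{lem-orders}
Let $M$ be one of (i) $\Hd+H_2^\ell$, (ii) $H_1^\ell+H_1^{\ell,\deg}$, (iii) $\Hd+H_1^{\deg,\ell}$. For every $k\geq1$ there are arbitrarily large trees $t$ with at most nine labels such that $H_k(t)\ge M(t)+|t|/4$.
\end{lemma}

\begin{proof}
Fix $k$ and let $r\to\infty$. By Lemma~\ref{lem-basic}(ii), a bounded number of exceptional nodes changes an entropy by $\Oh(\log r)$.

For (i), take $t=a(b_1(a(b_1)^r)\cdots b_8(a(b_8)^r))$, of size $16r+9$. Then $\Hd(t)=16r+\Oh(\log r)$ and $H_2^\ell(t)=\Oh(\log r)$. The leaves below the $i$-th children of the eight inner nodes $b_j$, for $i\ge k$, all have the history $(a1)^{k-1}a0$. Their labels are equally distributed, so $L_k(t)\ge24(r-k+1)$.

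For the other cases let $w\in\{f,g\}^r$. Obtain $w'$ from $w$ by replacing each $f$ with $f(a)$, and $w''$ by replacing each $g$ with $g(a)$. The tree $t=a(b(w')\,c(w''))$ has size $3r+3$. For $i\ge k$, let $v$ and $v'$ be the $i$-th children of $b$ and $c$. Then $\pos v0$ and $\pos{v'}0$ have the same history, and exactly one of them is a leaf. Hence $S_k(t)\ge2(r-k+1)$.

For (ii), take $w=f^r$, so that $M(t)=\Oh(\log r)$. For (iii), let $w$ be a power of a binary de Bruijn cycle of order $k+1$. All words of length $k+1$ occur in $w$ equally often up to $\Oh(1)$, so $L_k(t)\ge2r-\Oh(1)$ and $H_k(t)\geq4r-\Oh(1)$. With three exceptions, the label of a node is determined by its degree and the label of its parent. Thus $M(t)=\Phi(1,2)\,r+\Oh(\log r)$, where $\Phi(1,2)<3$.
\qed
\end{proof}

Say that label-shape entropy \emph{dominates} a measure $M$ if, for every alphabet and every $\varepsilon>0$, some $k$ satisfies $H_k(t)\le M(t)+\varepsilon|t|$ for all large $t$. Since $H_0^\ell+H_0^{\ell,\deg}=\Hd+H_0^{\deg,\ell}$, Theorem~\ref{thm-labeled} and Lemma~\ref{lem-orders} classify all the sums in~\eqref{sums}.

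\begin{corollary}
Label-shape entropy dominates $\Hd+H_j^\ell$ exactly if $j\le1$. It dominates each of $H_j^\ell+H_j^{\ell,\deg}$ and $\Hd+H_j^{\deg,\ell}$ exactly if $j=0$.
\end{corollary}

\subsection{Labeled unranked trees: multiplicative bounds}

An error term linear in $n$ says nothing about trees of very small entropy. For these we bound ratios. Recall that $\gamma_k=\min\{k,\Phi(1,k)\}$, and note that $\gamma_k\ge\log(k+1)\geq1$.

We need two observations. First, a tree with $n\ge2$ has both leaves and inner nodes, so $\Hd(t)\ge\Phi(1,n-1)\ge\log n+1\geq2$. Lemma~\ref{lem-shape} and~\eqref{tail} then give
\begin{equation}\label{five}
S_k(t)\le2\Hd(t)+2\log n+4\le5\Hd(t).
\end{equation}
Second, let $W$ be a nonempty set of nodes, let $b$ be a most frequent label in $W$, and let $\delta$ be the fraction of nodes of $W$ not labeled $b$. Then
\begin{equation}\label{minor}
H_W(\ell)\ge|W|\,\varphi(\min\{\delta,1/2\}).
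\end{equation}
For $\delta\le1/2$, merge all labels other than $b$. For $\delta>1/2$, every label has frequency below $1/2$.

Now read the labels $x_1\cdots x_d$ of the children of each node as a cyclic word. The \emph{window} of the $i$-th child is $x_{i-k}\cdots x_i$, with indices modulo $d$. Its \emph{context} $Z$ consists of the first $k$ letters of the window. A word is \emph{constant} if all its letters are equal. Let $B$ be the set of non-root nodes whose window is not constant, and let $R\subseteq B$ contain those whose context is constant.

\begin{lemma}\label{lem-windows}
With $X=H_1^\ell(t)/\gamma_k$ we have $|B|\le(k+1)X$ and $|R|\le X$.
\end{lemma}

\begin{proof}
For $a\in\Sigma$ let $W$ be the set of children of $a$-labeled nodes. The values $H_W(\ell)$ for the different $a$ sum to at most $H_1^\ell(t)$, so we may treat each nonempty $W$ separately. Let $b$ and $\delta$ be as in~\eqref{minor}, and put $\eta=\varphi(\min\{\delta,1/2\})$. It suffices to prove
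$$\gamma_k|B\cap W|\le(k+1)\eta|W|\qquad\text{and}\qquad\gamma_k|R\cap W|\le\eta|W|.$$
We have
\begin{equation}\label{points}
\varphi(0)=0,\qquad\varphi\Big(\frac1{k+1}\Big)=\frac{\Phi(1,k)}{k+1}\ge\frac{\gamma_k}{k+1},\qquad\varphi\Big(\frac12\Big)=1\ge\frac{\gamma_k}k .
\end{equation}
By concavity and monotonicity, $\eta\ge\gamma_k\min\{\delta,1/(k+1)\}$. A non-constant window covers a node not labeled $b$, and each node is covered by the windows of at most $k+1$ nodes. So $|B\cap W|\le\min\{1,(k+1)\delta\}|W|$, which gives the first inequality.

The nodes of $R$ correspond bijectively to the maximal runs of length at least $k$ in the non-constant cyclic words. For the words formed by $W$, let $\varepsilon_1|W|$ be the number of such runs of $b$, and $\varepsilon_2|W|$ the number of such runs of other letters. Put $\varepsilon=\varepsilon_1+\varepsilon_2$. We must show $\gamma_k\varepsilon\le\eta$.

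Clearly $\varepsilon\le1/k$, which settles the case $\delta\ge1/2$. So let $\delta<1/2$. For $k=1$ we have $\gamma_1=1$ and $R=B$, so $\varepsilon\le2\delta\le\eta$. For $k\geq2$ we use
$$k\varepsilon_1\le1-\delta\qquad\text{and}\qquad\varepsilon_1+(k-1)\varepsilon_2\le\delta .$$
The second inequality holds because each counted run of $b$ is followed by the first position of a run of another letter, and each counted run of another letter has at least $k-1$ positions besides its first. It gives $\varepsilon\le\delta$, which settles the case $\delta\le1/(k+1)$.

Adding $(k-2)/k$ times the first inequality to the second gives
$$\varepsilon\le g(\delta):=\frac{k-2+2\delta}{k(k-1)} .$$
The function $g$ is affine, with $g(1/(k+1))=1/(k+1)$ and $g(1/2)=1/k$. By~\eqref{points} and concavity, $\varphi\ge\gamma_kg$ on $[1/(k+1),1/2]$. This settles the remaining case.
\qed
\end{proof}

\begin{theorem}\label{thm-ratio}
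For every alphabet $\Sigma$, every $k\ge1$ and every $t\in\ut(\Sigma)$ of size $n\ge2$,
$$H_k(t)\le\Big(\frac{\log n}{\gamma_k}+5\Big)\big(\Hd(t)+H_1^\ell(t)\big).$$
For fixed $k$ and every sufficiently large $n$, some tree $t$ of size $n$ with three labels satisfies
$$H_k(t)\ge\Big(\frac{\log n}{\gamma_k}-\Oh(\log\log n)\Big)\big(\Hd(t)+H_1^\ell(t)\big).$$
\end{theorem}

\begin{proof}
For the upper bound, by~\eqref{five} it is enough to show
\begin{equation}\label{goal}
L_k(t)\le H_1^\ell(t)+X\log\big(e(k+1)n\big),
\end{equation}
since $\log(e(k+1))\le3\gamma_k$. If $X\ge n$, this follows from $L_k(t)\le n\log n$. So assume $X<n$.

For the nodes of $t$ whose $k$-history contains a $0$, the history determines $h_1^\ell$. They contribute at most $H_1^\ell(t)$. For each of the other nodes, the history is its context $Z$ interleaved with ones. Let $C$ be the set of non-root nodes with a constant window. Then
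$$L_k(t)\le H_1^\ell(t)+H_{B\cup C}(\ell\mid Z).$$
If $B$ is empty, the last term vanishes and~\eqref{goal} holds. So assume $B\neq\emptyset$.

The contexts in $R\cup C$ are constant and those in $B\setminus R$ are not. Moreover, $H_C(\ell\mid Z)=0$. Lemma~\ref{lem-basic}(ii) therefore gives
\begin{align*}
H_{B\cup C}(\ell\mid Z)&=H_{B\setminus R}(\ell\mid Z)+H_{R\cup C}(\ell\mid Z)\\
&\le H_B(\ell\mid Z)+\Phi(|R|,|C|).
\end{align*}
By~\eqref{phi} and Lemma~\ref{lem-windows}, and because $x\log(en/x)$ increases on $[0,n]$,
\begin{equation}\label{partR}
\Phi(|R|,|C|)\le X\log(en/X).
\end{equation}

Let $Y_0\cdots Y_k$ be the window of a uniformly random node of $B$. Since the words are cyclic, the length-$k$ prefixes of all windows form the same multiset as their length-$k$ suffixes. This remains true when the constant windows are deleted. Hence $Y_0\cdots Y_{k-1}$ and $Y_1\cdots Y_k$ have the same distribution. For $0\le j\le k$, the Shannon entropies thus satisfy
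$$H(Y_k\mid Y_0\cdots Y_{k-1})\le H(Y_k\mid Y_{k-j}\cdots Y_{k-1})=H(Y_j\mid Y_0\cdots Y_{j-1}).$$
The right-hand sides sum to $H(Y_0\cdots Y_k)\le\log|B|$. With Lemma~\ref{lem-windows} we get
$$H_B(\ell\mid Z)\le\frac{|B|\log|B|}{k+1}\le X\log\big((k+1)X\big).$$
Adding~\eqref{partR} proves~\eqref{goal}.

For the lower bound, put $w=a^kb$ and $\kappa=1$ if $\gamma_k=\Phi(1,k)$. Otherwise put $w=a^kb^k$ and $\kappa=2$. Let $r=\lceil\log^2n\rceil$ and
$$t=c\big(a(a^N)\;b(b^{N'})\;c(w^r)\big),$$
where $N,N'\ge n/3$ are chosen so that $|t|=n$. This tree has four inner nodes, so $\Hd(t)=\Oh(\log n)$. In both cases $H_1^\ell(t)=\kappa\gamma_kr+\Oh(\log n)$.

Among the nodes with history $(a1)^k$, at least $N-k$ are labeled $a$ and $r$ are labeled $b$. If $\kappa=2$, then among the nodes with history $(b1)^k$, at least $N'-k$ are labeled $b$ and $r-1$ are labeled $a$. By~\eqref{phi},
$$H_k(t)\ge\kappa(r-1)\log\frac{n/3-k}{r}=\kappa r\big(\log n-\Oh(\log\log n)\big).$$
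Dividing by $\kappa\gamma_kr+\Oh(\log n)$ gives the claim.
\qed
\end{proof}

The open problem of~\cite{HLS20} asks for trees $t_m$ with $H_k(t_m)\in\Omega(m)$ and $\Hd(t_m)+H_1^\ell(t_m)\in\Oh(\log m)$. Since $\log|t|\le\Hd(t)$, we can answer it whatever the sizes of the trees are.

\begin{corollary}
For every $k\geq1$ and arbitrary alphabets, $\Hd(t_m)+H_1^\ell(t_m)\in\Oh(\log m)$ implies $H_k(t_m)\in\Oh(\log^2m)$.
\end{corollary}

The ratio remains logarithmic if the label entropy has the same order as $H_k$.

\begin{theorem}\label{thm-ratio2}
For every alphabet $\Sigma$, every $k\ge1$ and every $t\in\ut(\Sigma)$ of size $n\ge2$,
$$H_k(t)\le(\log n+5)\big(\Hd(t)+H_k^\ell(t)\big).$$
\end{theorem}

\begin{proof}
Split $V(t)$ into three sets according to the directions in the $k$-history: all are $0$ (the set $U_0$), the last one is $1$ (the set $U_1$), or neither (the set $U_2$). Their contributions to $L_k(t)$ add up. On $U_0$ the $k$-history determines the $k$-label-history, so $U_0$ contributes at most $H_k^\ell(t)$.

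On $U_1$ the history determines the label of the previous sibling. Let $E\subseteq U_1$ be the set of nodes whose own label differs from it. By Lemma~\ref{lem-basic} and~\eqref{phi}, $U_1$ contributes at most
$$|E|\log|E|+\Phi(|E|,n-|E|)\le|E|\log(en).$$
Let $W$ be the set of nodes with a given $k$-label-history, and let $b$ and $\delta$ be as in~\eqref{minor}. Siblings have the same label-history, and of two adjacent siblings with different labels at least one is not labeled $b$. So $|E\cap W|\le\min\{1,2\delta\}|W|\le H_W(\ell)$. Summing over $W$ gives $|E|\le H_k^\ell(t)$.

For $U_2$, partition $V(t)$ into maximal chains $v_1,v_2,\dots$ in which $v_{i+1}$ is the first child of $v_i$. Let $c$ be the number of chains with at least two nodes. Each of them contains a leaf and an inner node of $t$, so $2c\le\Hd(t)$ by~\eqref{phi}. Let $c(u)$ be the number of these chains whose label word starts with $u$.

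The set $U_2$ consists of the nodes $v_i$ with $2\le i\le k$ in chains that do not start at the root. The history of such a node determines $u=\ell(v_1)\cdots\ell(v_{i-1})$. Apply Lemma~\ref{lem-basic}(iii) with $q(x\mid u)=c(ux)/c(u)$. Along each chain the product telescopes and is at least $1/c$. Hence $U_2$ contributes at most $c\log c\le\frac12\Hd(t)\log n$.

Adding the three contributions and~\eqref{five} proves the theorem.
\qed
\end{proof}

By~\cite[Corollary~2]{HLS20} we have $\Hd+H_k^\ell\le2(\Hd+H_k^{\deg,\ell})$, so $H_k$ is also at most $\Oh(\log n)$ times $\Hd+H_k^{\deg,\ell}$. Since $H_k^{\deg,\ell}\le H_k^\ell\le H_1^\ell$, the trees from Theorem~\ref{thm-ratio} show that for fixed $k$ both logarithmic factors are necessary.

\section{Open problems}

For unlabeled trees, Theorem~\ref{thm-unlabeled} gives the exact coefficient of $n$. For labeled trees, Theorems~\ref{thm-labeled} and~\ref{thm-lower} determine it only asymptotically as $\sigma k\to\infty$. What is its exact value for given $k$ and $\sigma\ge2$? Furthermore, for fixed $k\geq2$ the largest ratio $H_k/(\Hd+H_k^\ell)$ lies between $(1/\gamma_k-o(1))\log n$ and $\log n+5$. We do not know the right constant.

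\end{document}
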